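\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\NP}{\mathsf{NP}}
\newcommand{\ThetaP}{\Theta_2\mathsf{P}}
\newcommand{\args}{\mathit{Arg}}
\newcommand{\att}{\mathit{Att}}
\newcommand{\adm}{\mathit{adm}}
\newcommand{\pref}{\mathit{prf}}
\newcommand{\CoreRep}{\textnormal{\textsc{1-Core-Representability}}}

\title{A Simple Proof that Core-Representability\\ is $\ThetaP$-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
An online discussion can be summarized by a few preferred extensions of an
argumentation framework. Bernreiter, Maly, Nardi and Woltran showed that it is
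$\ThetaP$-complete to decide whether $k$ extensions suffice to represent each
voter as well as any extension could, and that two voters are enough for
hardness. We give a simpler proof of this theorem, which uses no external result
except the Cook--Levin theorem. For membership, we compare two values of one
optimization problem. For hardness, we read an undirected graph as a framework,
and let one voter approve all vertices and the other a single vertex.
In particular, the problem is already hard for symmetric frameworks without
self-attacks.
\end{abstract}

\section{Introduction}

On participation platforms, citizens post arguments and approve those they find
convincing. A useful summary of such a discussion lists a few coherent positions
in which the participants can recognize their own. Bernreiter, Maly, Nardi and
Woltran~\cite{BMNW} made this precise by equipping Dung's argumentation
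frameworks~\cite{Dung} with approval ballots and taking the preferred extensions
as the coherent positions. A ballot need not fit into any extension. They
therefore call a voter \emph{1-core-represented} by an extension that contains
as many of her approved arguments as any extension does.

Their main complexity result~\cite[Theorem~4]{BMNW} states that deciding whether
$k$ extensions can 1-core-represent all voters is $\ThetaP$-complete, even for
two voters. Their upper bound determines each voter's optimum separately, and
then relies on the theorem of Buss and Hay~\cite{BussHay} that constantly many
rounds of parallel $\NP$ queries can be simulated within $\ThetaP$. Their lower
bound relies on the $\ThetaP$-hardness of \textsc{CardMaxSat}~\cite{CPW}. It makes
the given formula satisfiable, translates it into literal arguments,
self-attacking clause arguments and many copies of a formula argument, and then
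analyzes which extensions defend these copies.

In this paper, we simplify both halves of the proof. For membership, the
individual optima are not needed. It is enough to check whether $k$ extensions
achieve the same total score as one extension per voter, and two binary searches
do this. For hardness, no reasoning about defense is needed. If all attacks are
mutual and there are no self-attacks, a voter who approves everything asks for a
maximum independent set, and a second voter can ask that it contain a given
vertex. This observation replaces the whole construction of~\cite{BMNW}. We also
prove the hardness of the resulting graph problem, in three short steps from the
definition of $\ThetaP$, so that no $\ThetaP$-hardness result is taken on trust.
As a by-product, hardness holds for symmetric frameworks without self-attacks,
for every fixed number $n$ of voters and every fixed $k$ with $1\le k<n$.

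\subsection*{Related Work}

The model and the completeness theorem are due to Bernreiter et al.~\cite{BMNW},
whose proof is the only earlier one we know of. The description of preferred
extensions in symmetric frameworks that we use is due to Coste-Marquis, Devred
and Marquis~\cite{CDM}.

Questions about optimal cliques, independent sets and vertex covers are a
classical source of $\ThetaP$-complete problems, going back to
Wagner~\cite{Wagner}. Spakowski and Vogel~\cite{SV} obtain such results by a
generic reduction from Turing machines. Closest to our graph problem are the
results of Hemaspaandra, Spakowski and Vogel~\cite{HSV} on membership in a minimum
vertex cover, which they apply to Kemeny elections, and of Creignou, Pichler and
Woltran~\cite{CPW} on membership in a cardinality-minimal model of a 2-CNF formula.
Accordingly, we claim no novelty for Lemma~\ref{lem:graph}. Its proof combines
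Krentel's idea of recovering the correct oracle answers by maximizing a binary
number~\cite{Krentel} with Karp's graph of literal occurrences~\cite{Karp}.
Binary search with an $\NP$ oracle is equally standard. Our contribution lies in
the two reformulations of core-representability that let these tools settle the
theorem directly.

\section{Preliminaries}

\subsubsection*{Argumentation}

\begin{definition}[\cite{Dung}]
An argumentation framework (AF) is a finite directed graph $F=(\args,\att)$, whose
vertices are called arguments and whose arcs are called attacks. A set
$S\subseteq\args$ is \emph{conflict-free} if it spans no attack. It is
\emph{admissible} if, in addition, every attacker of a member of $S$ is attacked
by a member of $S$. The inclusion-maximal admissible sets are the \emph{preferred
extensions}. We write $\adm(F)$ and $\pref(F)$ for the last two families.
\end{definition}

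Admissibility can be checked in polynomial time, the empty set is admissible, and
every admissible set lies in a preferred extension. An AF is \emph{symmetric} if
$\att$ is a symmetric relation.

\subsubsection*{Complexity Theory}

A language belongs to $\ThetaP$ if a polynomial-time machine decides it with
$O(\log|x|)$ adaptive queries to an $\NP$ oracle on input $x$. By the Cook--Levin
theorem~\cite{Cook,Levin}, satisfiability of CNF formulas is $\NP$-complete, so we
may assume that each query asks whether a CNF formula is satisfiable. Hardness
refers to polynomial-time many-one reductions.

\section{Approval-based Social AFs}

We recall the model of~\cite{BMNW}, restricted to the notions we need.

\begin{definition}
An approval-based social AF (ABSAF) is given by an AF $F=(\args,\att)$, voters
$N=\{1,\dots,n\}$, and a nonempty ballot $A(i)\subseteq\args$ for each $i\in N$.
An \emph{outcome} is a set $\Omega\subseteq\pref(F)$.
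\end{definition}

\begin{definition}
Let $\mu(i)=\max_{\pi\in\pref(F)}|\pi\cap A(i)|$. An extension $\pi\in\pref(F)$
\emph{1-core-represents} voter $i$ if $|\pi\cap A(i)|=\mu(i)$. An outcome does so
if one of its extensions does.
\end{definition}

In~\cite{BMNW}, this is expressed by requiring that the score
$|\pi\cap A(i)|/\mu(i)$ be $1$, where the score is set to $1$ if $\mu(i)=0$. The
two formulations are equivalent.

\begin{figure}[t]
\centering
\begin{tikzpicture}[arg/.style={draw,circle,fill=gray!15,inner sep=1pt,minimum size=.55cm}]
  \node[arg,label=above:{1}] (a) at (0,0) {$a$};
  \node[arg,label=above:{1,2}] (b) at (1.6,0) {$b$};
  \node[arg,label=above:{1}] (c) at (3.2,0) {$c$};
  \draw[<->,thick,>=stealth] (a) -- (b);
  \draw[<->,thick,>=stealth] (b) -- (c);
\end{tikzpicture}
\caption{A symmetric ABSAF. Each argument is labeled with the voters who approve it.}
\label{fig:path}
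\end{figure}

\begin{example}\label{ex:path}
The preferred extensions in Figure~\ref{fig:path} are $\{a,c\}$ and $\{b\}$. Only
the first 1-core-represents voter~1, and only the second 1-core-represents
voter~2. If voter~2 approved $a$ instead of $b$, then $\{a,c\}$ would serve both.
\end{example}

\section{Perfect Representation}

\begin{definition}
The input of \CoreRep{} is an ABSAF and a number $k\in\{1,\dots,n\}$. The question
is whether some outcome of size at most $k$ 1-core-represents all voters.
\end{definition}

The following is Theorem~4 of~\cite{BMNW}, with the restriction on the AF added.

\begin{theorem}\label{thm:main}
\CoreRep{} is $\ThetaP$-complete. It is $\ThetaP$-hard already for $n=2$, $k=1$,
and symmetric AFs without self-attacks.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main} (Membership)]
For $1\le r\le n$, let
\[
  s_r=\max_{\pi_1,\dots,\pi_r\in\adm(F)}\ \sum_{i\in N}\ \max_{1\le j\le r}|\pi_j\cap A(i)|.
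\]
Enlarging the sets $\pi_j$ cannot decrease the sum, so the maximum is attained by
preferred extensions. For these, the $i$-th summand is at most $\mu(i)$, with
equality iff $\{\pi_1,\dots,\pi_r\}$ 1-core-represents $i$. Taking one best
extension per voter gives $s_n=\sum_{i\in N}\mu(i)$. Hence we have a yes-instance
iff $s_k=s_n$.

Whether $s_r\ge t$ is an $\NP$ question: guess the $r$ admissible sets. Since
$0\le s_r\le n|\args|$, binary search finds $s_k$ and $s_n$ with logarithmically
many queries.
\end{proof}

For hardness, we use the ballots of Example~\ref{ex:path} on an arbitrary graph.
The reduction starts from the following lemma, which we prove afterwards.

\begin{lemma}\label{lem:graph}
Given a simple undirected graph $G$ and a vertex $v$, it is $\ThetaP$-hard to
decide whether $v$ lies in an independent set of maximum size.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main} (Hardness)]
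Turn $G=(V,E)$ into an AF by reading each edge as a mutual attack, and let
\[
  A(1)=V,\qquad A(2)=\{v\},\qquad k=1.
\]
Each argument attacks all its attackers, so the admissible sets are the
independent sets and the preferred extensions are the inclusion-maximal ones.
Thus $\mu(1)$ is the maximum size of an independent set, and $\mu(2)=1$. The
preferred extensions that 1-core-represent both voters are therefore exactly the
independent sets of maximum size that contain $v$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:graph}]
Let a machine $M$ witness $L\in\ThetaP$, and fix an input $x$. Using a clock, a
query counter and dummy queries, we ensure that $M$ runs in polynomial time and
asks exactly $q=O(\log|x|)$ queries, whatever answers it receives. We let the last
query announce the verdict: it is a fixed satisfiable formula if $M$ is about to
accept, and a fixed unsatisfiable one otherwise. We read a sequence of answers
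$b\in\{0,1\}^q$ as a binary number, with $1$ for ``yes'' and the first answer most
significant. If $b^*$ is the sequence of correct answers, then $x\in L$ iff $b^*$
is odd.

\medskip\noindent\emph{From answers to formulas.}
For each $b$, run $M$ on $x$ with answers $b$. Let $\varphi_b$ be the conjunction
of the queries answered ``yes'', with their variables renamed apart. Then
\begin{equation}\label{eq:largest}
  b^*\text{ is the largest $b$ for which $\varphi_b$ is satisfiable.}
\end{equation}
Indeed, $\varphi_{b^*}$ is satisfiable. If $b>b^*$, consider the first position
where the two differ. Both runs ask the same query there, and $b$ answers ``yes''
while the correct answer is ``no''. So $\varphi_b$ is unsatisfiable.

\medskip\noindent\emph{From formulas to one list of clauses.}
Let $y=y_{q-1}\dots y_0$ be a string of fresh variables, also read as a binary
number. For fixed $b$, the condition $y\ne b$ is a disjunction of $q$ literals.
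Form the list $\Phi$ consisting of
\begin{itemize}
  \item[(a)] $2^q$ copies of the clause $(y\ne b)\lor c$, for each $b$ and each
  clause $c$ of $\varphi_b$;
  \item[(b)] $2^j$ copies of the unit clause $y_j$, for $0\le j<q$.
\end{itemize}
Call an assignment \emph{optimal} if it falsifies the fewest entries of $\Phi$.
An assignment with $y=b$ falsifies exactly $2^q-1-b$ entries if it satisfies
$\varphi_b$, and at least $2^q$ entries otherwise. By~\eqref{eq:largest}, every
optimal assignment has $y=b^*$, and so makes $y_0$ true iff $x\in L$.

\medskip\noindent\emph{From clauses to a graph.}
Let $G$ have a vertex for each occurrence of a literal in $\Phi$. Join two distinct
vertices if they belong to the same entry or carry complementary literals. Let $v$
be the vertex of the single entry $y_0$ in~(b). A set of vertices is independent
iff it uses each entry at most once and some assignment makes all its literals
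true. Hence the independent sets of maximum size are obtained by taking an optimal
assignment and picking one true literal from every entry that it satisfies. Such a
set contains $v$ iff the assignment makes $y_0$ true, that is, iff $x\in L$.
Finally, $2^q$ is polynomial in $|x|$, so $(G,v)$ can be built in polynomial time.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. Every instance with $k=n$ is a
yes-instance, and our reduction extends to all other values of $k$ and $n$.

\begin{corollary}
For all fixed $k$ and $n$ with $1\le k<n$, \CoreRep{} is $\ThetaP$-complete on
symmetric AFs without self-attacks.
\end{corollary}

\begin{proof}
Add to $G=(V,E)$ new vertices $d_1,\dots,d_{k-1}$, each adjacent to all other
vertices, old and new. This adds just the preferred extensions $\{d_j\}$. Keep the
ballots $V$ and $\{v\}$, add one voter with ballot $\{d_j\}$ for each $j$, and give
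the remaining $n-k-1$ voters the ballot $\{v\}$. An outcome that 1-core-represents
everyone must contain all $k-1$ sets $\{d_j\}$, and none of these meets $V$. This
leaves one extension to serve the ballots $V$ and $\{v\}$, as before.
\end{proof}

\section{Justified Representation}

For completeness, we include the other theorem of~\cite{BMNW}, which concerns an
axiom adapted from Aziz et al.~\cite{Aziz}. Here we only condense the counting
argument of~\cite{BMNW}.

Say that $\pi\in\pref(F)$ \emph{covers} voter $i$ if $A(i)\subseteq\pi$; everything
below also holds if ``covers'' means ``1-core-represents''. The rule MaxCov chooses
at most $k$ extensions that together cover the most voters. The rule GreedCov
chooses $k$ extensions one by one, each time covering the most new voters. An
outcome of size $k$ satisfies \emph{justified representation} (JR) if it covers a
member of each group of at least $n/k$ voters that a single preferred extension
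covers.

\begin{theorem}[\cite{BMNW}]
Every outcome of size $k$ chosen by MaxCov or GreedCov satisfies JR.
\end{theorem}

\begin{proof}
Let the outcome be $\pi_1,\dots,\pi_k$, listed in order of selection for GreedCov,
and let $g_j$ count the voters first covered by $\pi_j$. Suppose that some
$\pi\in\pref(F)$ covers at least $n/k$ voters whom the outcome misses. Then
$g_j\ge n/k$ for every $j$. For GreedCov, this is because $\pi$ was available in
round $j$. For MaxCov, it is because exchanging $\pi_j$ for $\pi$ loses at most
$g_j$ voters and gains at least $n/k$. Thus $g_1+\dots+g_k\ge n$ and the outcome
misses nobody, a contradiction.
\end{proof}

\section{Conclusion}

\paragraph{Summary}
We derived the $\ThetaP$-completeness of \CoreRep{} from the Cook--Levin theorem
alone. The upper bound is the test $s_k=s_n$, and the lower bound comes from the
ballots $V$ and $\{v\}$ on a graph. Mutual conflicts between arguments thus
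account for the full complexity of the problem.

\paragraph{Future Work}
Our reduction uses a ballot with internal conflicts. On symmetric AFs this is
unavoidable unless $\NP=\ThetaP$: conflict-free ballots are admissible there, so
$\mu(i)=|A(i)|$ and the problem lies in $\NP$. It would be interesting to locate
the boundary for ballots with sparse conflicts, which one might expect in actual
discussions.

\begin{thebibliography}{99}

\bibitem{Aziz}
H.~Aziz, M.~Brill, V.~Conitzer, E.~Elkind, R.~Freeman, and T.~Walsh.
Justified representation in approval-based committee voting.
\emph{Social Choice and Welfare}, 48(2):461--485, 2017.

\bibitem{BMNW}
M.~Bernreiter, J.~Maly, O.~Nardi, and S.~Woltran.
Combining voting and abstract argumentation to understand online discussions.
In \emph{Proc.\ AAMAS 2024}, pages 170--179, 2024.
Theorem numbers refer to arXiv:2402.05895.

\bibitem{BussHay}
S.~R. Buss and L.~Hay.
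On truth-table reducibility to SAT.
\emph{Information and Computation}, 91(1):86--102, 1991.

\bibitem{Cook}
S.~A. Cook.
The complexity of theorem-proving procedures.
In \emph{Proc.\ STOC 1971}, pages 151--158, 1971.

\bibitem{CDM}
S.~Coste-Marquis, C.~Devred, and P.~Marquis.
Symmetric argumentation frameworks.
In \emph{Proc.\ ECSQARU 2005}, LNCS 3571, pages 317--328, 2005.

\bibitem{CPW}
N.~Creignou, R.~Pichler, and S.~Woltran.
Do hard SAT-related reasoning tasks become easier in the Krom fragment?
\emph{Logical Methods in Computer Science}, 14(4:10):1--25, 2018.

\bibitem{Dung}
P.~M. Dung.
On the acceptability of arguments and its fundamental role in nonmonotonic
reasoning, logic programming and $n$-person games.
\emph{Artificial Intelligence}, 77(2):321--357, 1995.

\bibitem{HSV}
E.~Hemaspaandra, H.~Spakowski, and J.~Vogel.
The complexity of Kemeny elections.
\emph{Theoretical Computer Science}, 349(3):382--391, 2005.

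\bibitem{Karp}
R.~M. Karp.
Reducibility among combinatorial problems.
In \emph{Complexity of Computer Computations}, pages 85--103. Plenum Press, 1972.

\bibitem{Krentel}
M.~W. Krentel.
The complexity of optimization problems.
\emph{Journal of Computer and System Sciences}, 36(3):490--509, 1988.

\bibitem{Levin}
L.~A. Levin.
Universal sequential search problems.
\emph{Problems of Information Transmission}, 9(3):265--266, 1973.

\bibitem{SV}
H.~Spakowski and J.~Vogel.
$\Theta_2^p$-completeness: A classical approach for new results.
In \emph{Proc.\ FSTTCS 2000}, LNCS 1974, pages 348--360, 2000.

\bibitem{Wagner}
K.~W. Wagner.
More complicated questions about maxima and minima, and some closures of NP.
\emph{Theoretical Computer Science}, 51:53--80, 1987.

\end{thebibliography}

\end{document}
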